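# Multiply Balanced $k$-Partitioning with Sublogarithmic Imbalance and a Cut Factor Independent of $d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiply Balanced $k$-Partitioning asks to split an edge-capacitated graph on $n$ vertices into $k$ parts that are balanced under $d$ vertex-weight functions at once, while cutting as little capacity as possible. The known bicriteria algorithms, due to Amir et al. and to Makarychev and Makarychev, violate the balance by a factor linear in $d$.

We reduce this violation exponentially. The weights may be arbitrary, provided that no vertex carries more than a $1/k$ fraction of any total weight. For every fixed $\epsilon>0$ and all sufficiently large $d$, we give a randomized $\big((1+\epsilon)\frac{\ln d}{\ln\ln d},\ O(\sqrt{\log n\log k})\big)$-bicriteria approximation. The cut factor does not depend on $d$. It is measured against the cheapest partition, into any number of parts, that obeys all $d$ weight bounds. For every $d\ge2$ we obtain imbalance at most $\lceil d/2\rceil+1+\epsilon$ with the same cut factor.

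The first bound is tight, including its leading constant: for large $d$, imbalance $\lfloor \ln d/\ln\ln d\rfloor$ can be unavoidable even if each weight function separately admits a perfectly balanced partition.

## 1 Introduction

An instance of $k$-BALANCED PARTITIONING consists of a graph with edge capacities and an integer $k$. One seeks $k$ parts of equal size for which the *cut capacity*, the total capacity of the edges between different parts, is minimum. For general $k$, no finite approximation factor is possible unless P = NP [2]. Algorithms are therefore allowed parts that are $\nu$ times too large, and their cut is compared with that of the best perfectly balanced partition. For $\nu=2$, Even, Naor, Rao and Schieber [11] obtained the factor $O(\log n)$, which Krauthgamer, Naor and Schwartz [17] improved to $O(\sqrt{\log n\log k})$. Feldmann and Foschini [12] obtained $O(\log n)$ for $\nu=1+\epsilon$.

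When the vertices are tasks and the parts are machines, a task usually consumes several resources, and each of them must be spread evenly. This led Amir, Ficler, Krauthgamer, Roditty and Sar Shalom [1] to the following problem. We write $w(S)=\sum_{v\in S}w(v)$.

**Definition 1.** *An instance of* MULTIPLY BALANCED $k$-PARTITIONING *consists of an $n$-vertex graph $G=(V,E)$, capacities $c:E\to\mathbb{Q}_{\ge0}$, an integer $k\ge2$, and $d\ge2$ nonzero weight functions $w_1,\dots,w_d:V\to\mathbb{Q}_{\ge0}$. A partition of $V$ is* $(k^+,\nu)$-balanced *if $w_j(P)\le\nu\,w_j(V)/k$ for every part $P$ and every $j$. It is* $(k,\nu)$-balanced *if, in addition, it has at most $k$ parts. The task is to find a $(k,\nu)$-balanced partition with small $\nu$ and small cut capacity.*

Amir et al. [1] achieve $\nu=2d+\epsilon$ with cut factor $O(d\sqrt{\log n\log k})$ for polynomially bounded integer weights, and $\nu=2d+1$ with cut factor $O(d\log n)$ for arbitrary weights. For $d=2$ their values of $\nu$ are $2+\epsilon$ and $3$, respectively. Their benchmark is the largest of the $d$ single-weight optima.

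Makarychev and Makarychev [19, Theorem 1.4] achieve $\nu=5d(1+\epsilon)$ with cut factor $O(\sqrt{\log n\log k})$, measured against the best $k$-partition that satisfies all constraints together. They also allow weights and bounds that depend on the part, an extension that we do not treat. To our knowledge, these are the best published guarantees for general $d$.

Without edges, the problem becomes Vector Scheduling [8]. That problem can be approximated within $O(\log d/\log\log d)$ [13,14], which is nearly optimal under a standard complexity assumption [21]. We show that imbalance of this order is attainable in the presence of edges, with the cut factor that [17] gives for a single weight function.

## 2 Bicriteria Approximations and Our Results

Throughout, we assume that

$$w_j(v)\le w_j(V)/k\qquad\text{for all } v\in V \text{ and all } j. \tag{1}$$

This is weaker than the assumption of [1], namely that every $w_j$ has a perfectly balanced $k$-partition of its own. It implies $k\le n$, and it makes the partition into singletons $(k^+,1)$-balanced.

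**Definition 2.** *Let $\mathrm{OPT}^+$ be the minimum cut capacity of a $(k^+,1)$-balanced partition. A* $(\nu,\alpha)$-bicriteria approximation *returns a $(k,\nu)$-balanced partition of cut capacity at most $\alpha\,\mathrm{OPT}^+$.*

Guarantees against $\mathrm{OPT}^+$ carry over to both earlier benchmarks. If a $(k,1)$-balanced partition exists, as assumed in [19], its cut capacity is at least $\mathrm{OPT}^+$. In the setting of [1], let $\mathrm{OPT}_j$ be the optimum for $w_j$ alone, and let $\mathrm{OPT}=\max_j\mathrm{OPT}_j$. The common refinement of the $d$ optimal partitions is $(k^+,1)$-balanced, so

$$\mathrm{OPT}^+\le\sum_{j}\mathrm{OPT}_j\le d\cdot\mathrm{OPT}. \tag{2}$$

### 2.1 Our Results

**Theorem 1.** *For every fixed $0<\epsilon\le1$ there is a constant $d_0$ such that the following holds. On instances satisfying (1), with arbitrary weights,* MULTIPLY BALANCED $k$-PARTITIONING *has a randomized $(\nu,\alpha)$-bicriteria approximation with these parameters:*

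| number of weight functions | $\nu$ | $\alpha$ |
|---|---|---|
| every $d\ge2$ | $\lceil d/2\rceil+1+\epsilon$ | $O(\sqrt{\log n\log k})$ |
| $d\ge d_0$ | $(1+\epsilon)\ln d/\ln\ln d$ | $O(\sqrt{\log n\log k})$ |

*The hidden constants depend only on $\epsilon$. The expected running time is polynomial in the input length, with $d$ and $k$ part of the input.*

Thus the imbalance $5d(1+\epsilon)$ of [19] drops to $O(\log d/\log\log d)$ with the same asymptotic cut factor. By (2), the cut capacity is also $O(d\sqrt{\log n\log k})\cdot\mathrm{OPT}$, the better of the two bounds in [1], and it now holds for exponential weights too. For $d=2$ and exponential weights, $(3,O(\log n))$ improves to $(2+\epsilon,O(\sqrt{\log n\log k}))$.

In the setting of [1], the resulting dependence on $d$ is asymptotically optimal in both criteria.

**Theorem 2.** *The following instances exist. In each, all weights are $0$ or $1$, and every $w_j$ separately has a perfectly balanced $k$-partition.*

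1. *For every $d\ge e^{e^e}$ and every positive multiple $k$ of $q=\lfloor\ln d/\ln\ln d\rfloor$, an instance with no $(k,\nu)$-balanced partition for any $\nu<q$.*
2. *For all $d,k\ge2$, an instance with $\mathrm{OPT}>0$ in which every $(k,k/2)$-balanced partition has cut capacity at least $\frac d2\,\mathrm{OPT}$.*

Part 1 does not apply to instances that are promised to have a $(k,1)$-balanced partition.

Our algorithm keeps the two-stage plan of [1], but implements both stages differently.

1. *Partition Stage* (Section 3): Solve one semidefinite program for all weights together, and round it into random pieces.
2. *Union Stage* (Sections 4 and 5): Merge the pieces into at most $k$ parts. We use edge coloring for bounded $d$, and a random assignment for large $d$.

The main difficulty is to keep $d$ out of the cut factor. The standard rounding tool is the orthogonal separator [9,5,19], whose analysis bounds the probability that two vertices are chosen together. A union bound over the $d$ weights then leads to the factor $O(\sqrt{\log n\log(kd)})$, and $d$ may be exponential in $k$. We construct instead a separator whose weight has a bounded *exponential moment* (Theorem 3). Our pieces may be heavy in some coordinates, but rarely enough for the union stage to absorb them.

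### 2.2 Known Tools

A finite metric $\rho$ has *negative type* if $\rho(u,v)=\|x_u-x_v\|^2$ for some Euclidean vectors $x_u$. The first fact below rests on the work of Arora, Rao and Vazirani [4], Lee [18], and Chawla, Gupta and Räcke [7].

**Fact 1** ([3, Theorem 3.1 and Lemma 3.5]). *There is an absolute constant $C_0$ such that, for every metric $\rho$ of negative type on at most $n$ points ($n\ge2$) and every $\tau>0$, there is a 1-Lipschitz map $f$ into a Hilbert space with $\|f(u)-f(v)\|\ge\tau/(C_0\sqrt{\log n})$ whenever $\rho(u,v)\ge\tau$.*

**Fact 2** (Kirszbraun [15]). *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.*

**Fact 3** ([6, Theorem 5.6]). *If $\xi$ is a standard Gaussian vector and $Z$ is a 1-Lipschitz real function, then $\Pr[Z(\xi)>\mathbb{E}Z(\xi)+r]\le e^{-r^2/2}$ for all $r\ge0$.*

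As is customary, we disregard finite-precision errors in solving convex programs and in sampling continuous random variables. We write $a_+=\max\{a,0\}$.

### 2.3 The Relaxation

From now on the weights are scaled so that $w_j(V)=k$ for every $j$. We use a relaxation in the style of [17], with a spreading constraint as in [5,19] for each weight. The variables are unit vectors $x_u\in\mathbb{R}^n$, and $\rho(u,v)=\|x_u-x_v\|^2$.

$$
\begin{aligned}
\text{minimize}\quad&\tfrac12\sum_{uv\in E}c(uv)\,\rho(u,v)\\
\text{subject to}\quad&\rho(u,v)\le\rho(u,a)+\rho(a,v)&&\forall u,v,a\in V,\\
&\langle x_u,x_v\rangle\ge0&&\forall u,v\in V,\\
&\sum_{v}w_j(v)\langle x_u,x_v\rangle\le1&&\forall u\in V,\ 1\le j\le d.
\end{aligned}
$$

Given a $(k^+,1)$-balanced partition, assign the $i$-th standard basis vector to the vertices of the $i$-th part. This solution is feasible, and its value is the cut capacity. Hence the optimal value satisfies $\mathrm{SDP}\le\mathrm{OPT}^+$. Fix an optimal solution.

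**Lemma 1.** *For every $j$ and every $y\in\mathbb{R}^n$, we have $\sum_v w_j(v)\langle x_v,y\rangle^2\le\|y\|^2$.*

*Proof.* Let $a_v=\langle x_v,y\rangle$, $Q=\sum_v w_j(v)a_v^2$ and $z=\sum_v w_j(v)a_vx_v$. The last two constraints give

$$\|z\|^2\le\sum_{u,v}w_j(u)w_j(v)\frac{a_u^2+a_v^2}{2}\langle x_u,x_v\rangle\le Q.$$

Therefore $Q=\langle y,z\rangle\le\|y\|\sqrt Q$. □

## 3 The Partition Stage

The pieces are carved out by the following random set.

**Theorem 3.** *Let $0<\gamma\le1$ and $\lambda\ge\max\{1,\ln k\}$. Given the vectors $x_u$, one can sample in polynomial time a set $S\subseteq V$ such that, for all distinct $u,v\in V$ and all $j$:*

- *(a)* $\Pr[u\in S]\ge 1/(2n)$;
- *(b)* $\Pr[\,|S\cap\{u,v\}|=1\,]\le D\rho(u,v)/n$, *where* $D=O(\gamma^{-3}\sqrt{\lambda\log n})$;
- *(c)* $\mathbb{E}[e^{\lambda w_j(S)}\mid u\in S]\le6e^{(1+\gamma)\lambda}$.

To explain the construction, let $g$ be a Gaussian vector. By Lemma 1 and Fact 3, the weight of a cap $\{v:\langle g,x_v\rangle\ge t\}$ has a light tail. However, a cap separates $u$ from $v$ with probability that scales as $\sqrt{\rho(u,v)}$, which is too large for (b). We therefore take a cap of nearby vectors that are Lipschitz in $\rho$. We then trim it, one scale at a time, until it lies inside a cap of the original vectors.

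### 3.1 Lipschitz Approximations of the Vectors

The next lemma applies the familiar net-and-extend argument to Fact 1.

**Lemma 2.** *Let $\Lambda=18C_0\sqrt{\log n}$. For every $0<\eta\le1$ one can find in polynomial time vectors $y_u\in\mathbb{R}^n$ such that, for all $u,v\in V$,*

$$\|y_u-x_u\|\le\eta\qquad\text{and}\qquad\|y_u-y_v\|\le\Lambda\eta^{-2}\rho(u,v).$$

*Proof.* These are convex quadratic constraints on the $y_u$, so it suffices to show that they are feasible. Put $\sigma=\eta/3$. After identifying vertices with equal vectors, $\rho$ is a metric of negative type. Apply Fact 1 with $\tau=\sigma^2$ and rescale. This gives a map $f$ with

$$\|f(u)-f(v)\|\le C_0\sqrt{\log n}\,\sigma^{-2}\rho(u,v)$$

for all $u,v$, and with $\|f(u)-f(v)\|\ge1$ whenever $\|x_u-x_v\|\ge\sigma$.

Let $N\subseteq V$ be a maximal set whose images under $f$ are pairwise at distance at least $\sigma$. For distinct $a,b\in N$, either $\|x_a-x_b\|<\sigma\le\|f(a)-f(b)\|$, or $\|x_a-x_b\|\le2\le2\|f(a)-f(b)\|$. Hence $f(a)\mapsto x_a$ is 2-Lipschitz on $f(N)$. Extend it by Fact 2 to a 2-Lipschitz map $F$ into $\mathbb{R}^n$, and set $y_u=F(f(u))$. The second requirement follows.

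For the first, fix $u$. By maximality, some $a\in N$ has $\|f(u)-f(a)\|<\sigma<1$. Then $\|x_u-x_a\|<\sigma$ and $\|y_u-x_a\|\le2\sigma$, so $\|y_u-x_u\|\le\eta$. □

### 3.2 Proof of Theorem 3

**Construction.** Set

$$\delta=\gamma/30,\qquad t=8\sqrt\lambda/\delta,\qquad R=2t+4\sqrt n,\qquad\eta_i=4^{-i}\delta/8.$$

Note that $\delta t\ge8$ and $t\ge240$. Let $I=O(\log n)$ be the least positive integer with $\eta_IR\le\delta t$. For $0\le i\le I$, let $y_u^i$ be the vectors of Lemma 2 for $\eta=\eta_i$. Write $y_u=y_u^0$, and $z_u^i=y_u^i-y_u^{i+1}$ for $i<I$. Then

$$1-\delta/8\le\|y_u\|\le1+\delta/8\le2,\qquad\|z_u^i\|\le2\eta_i.$$

For $g\in\mathbb{R}^n$ define

$$h_u(g)=\langle g,y_u\rangle-\sum_{i=0}^{I-1}\big(\langle g,z_u^i\rangle-2^{-i}\delta t\big)_+,$$

$$\chi_u(g)=\mathbf{1}[\|g\|\le R]\cdot\min\big\{1,\ (h_u(g)-(1-\delta)t)_+\big\}.$$

Let $\varphi_u$ be the density of $ty_u+\xi$, where $\xi$ is standard Gaussian in $\mathbb{R}^n$. Put $p_u=\varphi_u\chi_u$.

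To sample $S$, choose $a\in V$ uniformly, draw $g$ from $\varphi_a$, and draw $s$ uniformly from $[0,\sum_v\varphi_v(g)]$. Output

$$S=\{u\in V: s<p_u(g)\}.$$

The pair $(g,s)$ has constant density $1/n$ on the region $0\le s\le\sum_v\varphi_v(g)$. Consequently

$$\Pr[u\in S]=\frac1n\int p_u,\qquad\Pr[\,|S\cap\{u,v\}|=1\,]=\frac1n\int|p_u-p_v|. \tag{3}$$

Moreover, conditioned on $u\in S$, the vector $g$ has density $p_u/\int p_u$.

Below, $\Pr_u$ and $\mathbb{E}_u$ refer to $g=ty_u+\xi$ with $\xi$ standard Gaussian. Let $A_v^i$ be the event $\langle g,z_v^i\rangle>2^{-i}\delta t$. Under $\Pr_u$, the variable $\langle g,z_v^i\rangle$ is Gaussian. Its mean is at most $4t\eta_i\le2^{-i}\delta t/2$, and its standard deviation is at most $4^{-i}\delta/4$. So $A_v^i$ requires a deviation of at least $2^{i+1}t$ standard deviations, and for all $u,v$, including $u=v$,

$$\Pr\nolimits_u[A_v^i]\le\exp(-2\cdot4^it^2). \tag{4}$$

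**Proof of (a).** Under $\Pr_u$, suppose that no $A_u^i$ occurs, that $\|\xi\|\le4\sqrt n$, and that $\langle\xi,y_u\rangle\ge-5$. Then $\|g\|\le R$ and

$$h_u(g)=t\|y_u\|^2+\langle\xi,y_u\rangle\ge(1-\delta/4)t-5\ge(1-\delta)t+1,$$

so $\chi_u(g)=1$. By (4), Markov's inequality and Chebyshev's inequality, the three conditions fail with probabilities at most $1/4$, $1/16$ and $4/25$. These sum to less than $1/2$. Hence

$$\int p_u=\mathbb{E}_u\chi_u\ge\frac12, \tag{5}$$

and (a) follows from (3).

**Proof of (b).** We have $0\le\chi_v\le1$ and $|\chi_u-\chi_v|\le|h_u-h_v|$. The $L_1$ distance between two Gaussian densities with identity covariance is at most the distance between their means. Therefore

$$\int|p_u-p_v|\le\int|\varphi_u-\varphi_v|+\mathbb{E}_u|\chi_u-\chi_v|\le t\|y_u-y_v\|+\mathbb{E}_u|h_u-h_v|.$$

Every vector $z$ satisfies $\mathbb{E}_u\langle g,z\rangle^2\le(4t^2+1)\|z\|^2\le9t^2\|z\|^2$. The $i$-th summands of $h_u$ and $h_v$ differ by at most $|\langle g,z_u^i-z_v^i\rangle|$, and both vanish outside $A_u^i\cup A_v^i$. By Cauchy–Schwarz and (4),

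$$\mathbb{E}_u|h_u-h_v|\le3t\|y_u-y_v\|+\sum_{i<I}3t\|z_u^i-z_v^i\|\cdot\sqrt2\,e^{-4^i}.$$

Lemma 2 gives

$$\|y_u-y_v\|\le\Lambda\eta_0^{-2}\rho(u,v),\qquad\|z_u^i-z_v^i\|\le17\cdot16^i\,\Lambda\eta_0^{-2}\rho(u,v).$$

Since $\sum_i16^ie^{-4^i}$ converges, we conclude that

$$\int|p_u-p_v|\le O(t\Lambda\delta^{-2})\,\rho(u,v)=O(\gamma^{-3}\sqrt{\lambda\log n})\,\rho(u,v).$$

Now (b) follows from (3).

**Proof of (c).** We first show that $S$ always lies in a cap of the original vectors. If $v\in S$, then $\chi_v(g)>0$, so $\|g\|\le R$ and $h_v(g)>(1-\delta)t$. Since $x_v=y_v-\sum_{i<I}z_v^i+(x_v-y_v^I)$,

$$\langle g,x_v\rangle\ge h_v(g)-\sum_{i<I}2^{-i}\delta t-R\eta_I\ge(1-4\delta)t. \tag{6}$$

Fix $u$ and $j$, write $\xi=g-ty_u$, and define

$$Z(\xi)=\Big(\sum_{v\in V}w_j(v)\big(\langle\xi,x_v\rangle-\delta t\big)_+^2\Big)^{1/2}.$$

By (6), every $v\in S$ satisfies $(1-5\delta)t\le t\langle y_u,x_v\rangle+(\langle\xi,x_v\rangle-\delta t)_+$. Take the $w_j$-weighted $\ell_2$ norm over $v\in S$. The triangle inequality and Lemma 1 yield

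$$(1-5\delta)\,t\sqrt{w_j(S)}\le(1+\delta)t+Z(\xi).$$

Square this, using $(a+b)^2\le(1+\delta)a^2+(1+1/\delta)b^2$. As $\delta\le1/30$, we have $(1+\delta)^3\le1+4\delta$ and $(1-5\delta)^{-2}\le1+15\delta$. Hence

$$w_j(S)\le1+21\delta+\frac{2Z(\xi)^2}{\delta t^2}\le1+\gamma+\frac{Z(\xi)^2}{8\lambda}. \tag{7}$$

We next bound $Z$ under $\Pr_u$. The function $Z$ is 1-Lipschitz, because Lemma 1 gives

$$|Z(\xi)-Z(\xi')|^2\le\sum_vw_j(v)\langle\xi-\xi',x_v\rangle^2\le\|\xi-\xi'\|^2.$$

Each $\langle\xi,x_v\rangle$ is standard normal and $w_j(V)=k$, so

$$\mathbb{E}_uZ^2\le k\int_0^\infty2r\,e^{-(\delta t+r)^2/2}\,dr\le2ke^{-(\delta t)^2/2}=2ke^{-32\lambda}\le1.$$

In particular $\mathbb{E}_uZ\le1$. By Fact 3, the variable $Y=(Z-1)_+$ satisfies $\Pr_u[Y>r]\le e^{-r^2/2}$, and therefore $\mathbb{E}_ue^{Y^2/4}\le2$. Since $Z^2\le2+2Y^2$, we get $\mathbb{E}_ue^{Z^2/8}\le2e^{1/4}<3$.

By (5), the density of $g$ conditioned on $u\in S$ is at most $2\varphi_u$. So (7) gives

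$$\mathbb{E}[e^{\lambda w_j(S)}\mid u\in S]\le2e^{(1+\gamma)\lambda}\,\mathbb{E}_ue^{Z^2/8}\le6e^{(1+\gamma)\lambda}.\qquad\square$$

### 3.3 From Separators to Pieces

Let

$$B=1+\gamma+\frac{\ln(12d)}{\lambda}.$$

The *truncated separator* $S'$ equals $S$ if $w_j(S)\le B$ for all $j$, and is empty otherwise.

We cover $V$ by repeated sampling, as in [16,9,17]. Draw independent truncated separators $S_1,S_2,\dots$ until every vertex has been covered. The *pieces* are the sets $P_r=S_r\setminus(S_1\cup\dots\cup S_{r-1})$, some of which may be empty.

**Lemma 3.** *The expected number of samples is $O(n\log n)$. Every piece has all $d$ weights at most $B$, and the expected cut capacity of the pieces is at most $8D\cdot\mathrm{SDP}$. Furthermore, for all $u$, $j$ and $0\le\theta\le\lambda$,*

$$\mathbb{E}[e^{\theta w_j(S')}\mid u\in S']\le12e^{(1+\gamma)\theta}. \tag{8}$$

*Proof.* The weight bound holds by construction. By Theorem 3(c) and Markov's inequality, $\Pr[w_j(S)>B\mid u\in S]\le1/(2d)$. Summing over $j$ gives

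$$\Pr[u\in S']\ge\tfrac12\Pr[u\in S]\ge\frac1{4n}.$$

This bounds the expected number of samples. The first inequality and Theorem 3(c) give (8) for $\theta=\lambda$, and Jensen's inequality extends it to smaller $\theta$.

An edge $uv$ is cut precisely when the first sample that meets $\{u,v\}$ contains only one of its ends. This has probability

$$\frac{\Pr[\,|S'\cap\{u,v\}|=1\,]}{\Pr[S'\cap\{u,v\}\ne\emptyset]}\le\frac{D\rho(u,v)/n}{1/(4n)}=4D\rho(u,v).$$

Multiply by $c(uv)$ and sum over the edges. □

By Markov's inequality, the pieces have cut capacity at most $32D\cdot\mathrm{SDP}$ with probability at least $3/4$. Merging pieces never increases the cut capacity.

## 4 Bicriteria Approximation Algorithm for Bounded $d$

We merge the pieces using a form of the Bounded Pair Scheduling result of [1]. The short proof below uses the sorted-blocks argument known from scheduling and weighted edge coloring [22,10].

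**Lemma 4.** *Any list of nonnegative pairs $(a_i,b_i)$ can be split in polynomial time into $k$ groups so that, in every group, the $a_i$ sum to at most $\max_ia_i+\frac1k\sum_ia_i$ and the $b_i$ sum to at most $\max_ib_i+\frac1k\sum_ib_i$.*

*Proof.* Add zero pairs until the number of pairs is divisible by $k$. Sort the pairs by decreasing $a_i$ and cut the list into consecutive blocks of size $k$. Do the same for the $b_i$. Regard each pair as an edge joining its $a$-block to its $b$-block. This is a $k$-regular bipartite multigraph, so by König's theorem it decomposes, in polynomial time, into $k$ perfect matchings. These are the groups.

A group has one pair from each $a$-block. The pair from the first block contributes at most $\max_ia_i$. The pair from any later block contributes at most the average of the preceding block, and these averages sum to at most $\frac1k\sum_ia_i$. The same argument applies to the $b_i$. □

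*Proof of Theorem 1 for $d<d_0$.* The constant $d_0=d_0(\epsilon)$ is chosen in Section 5. Run the partition stage with

$$\gamma=\epsilon/2,\qquad\lambda=\ln k+\frac{2\ln(12d)}{\epsilon},$$

repeating it until the cut capacity is at most $32D\cdot\mathrm{SDP}$. Here $B\le1+\epsilon$. Since $d<d_0$ and $k\ge2$, we have $\lambda=O_\epsilon(\log k)$, so $D=O_\epsilon(\sqrt{\log n\log k})$.

Represent each piece $P$ by the pair

$$\Big(\max_{j\le\lceil d/2\rceil}w_j(P),\ \max_{j>\lceil d/2\rceil}w_j(P)\Big).$$

Each entry is at most $B$, and each of the two coordinates sums to at most $\lceil d/2\rceil k$. Lemma 4 yields at most $k$ parts, all of whose weights are at most $\lceil d/2\rceil+1+\epsilon$. □

## 5 Generalization to Large $d$

Let $L=\ln d/\ln\ln d$. If $k\le L$, we output the single part $V$, which has weight $k\le L$ and cuts nothing. So assume $k>L$, and set

$$\gamma=\frac{\epsilon}{10},\qquad\lambda=\frac{2\ln k}{\gamma},\qquad\theta=(1-2\gamma)\ln\ln d,$$

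$$M=2400\,\theta e^{(1+\gamma)\theta},\qquad\beta=\frac Mk,\qquad T=\frac{M+\ln(8d)}{\theta}.$$

In the following estimates $\epsilon$ is fixed and $d\to\infty$. They are uniform in $n$ and $k$.

- For large $d$ we have $\ln k\ge\ln L\ge\frac12\ln\ln d$. Thus $\lambda\ge\gamma^{-1}\ln\ln d$ and $B\le(\gamma+o(1))L$.
- Since $e^{(1+\gamma)\theta}\le(\ln d)^{1-\gamma}$, we have $M=o(L)$.
- Consequently $T=\big(\frac1{1-2\gamma}+o(1)\big)L\le(1+3\gamma+o(1))L$.

We can therefore choose $d_0=d_0(\epsilon)$ so that, for all $d\ge d_0$,

$$1\le\theta\le\lambda,\qquad\beta\le1,\qquad T+B\le(1+\epsilon)L\le\lceil d/2\rceil+1. \tag{9}$$

### 5.1 Combining Pieces via Random Assignment

Run the partition stage with these values of $\gamma$ and $\lambda$. Start with empty parts $V_1,\dots,V_k$, and call a part *open* if all its $d$ weights are at most $T$. Process the pieces $P_1,P_2,\dots$ in the order in which they were sampled:

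1. If fewer than $k/2$ parts are open, abort.
2. Otherwise, add the current piece to a uniformly random open part.

If the procedure does not abort, every part ends with all weights at most $T+B$.

Exponential potentials and the separate handling of overloaded machines are familiar from online vector scheduling [20,14]. Our pieces do not have constant weight, so the analysis must also average over the choice of the piece. This is where (8) is needed.

**Lemma 5.** *Fix $U\subseteq V$ and $j$, and let $X=w_j(S'\cap U)$ for a truncated separator $S'$. Then*

$$\frac2k\,\mathbb{E}[e^{\theta X}-1]\le\mathbb{E}[1-e^{-\beta X}].$$

*Proof.* For any function $\psi$,

$$\mathbb{E}[X\psi(X)]=\sum_{u\in U}w_j(u)\Pr[u\in S']\,\mathbb{E}[\psi(X)\mid u\in S']. \tag{10}$$

We have $e^x-1\le xe^x$ and $X\le w_j(S')$. Hence (8) and (10) give

$$\frac2k\,\mathbb{E}[e^{\theta X}-1]\le\frac{2\theta}{k}\,\mathbb{E}[Xe^{\theta X}]\le\frac{24\,\theta e^{(1+\gamma)\theta}}{k}\,\mathbb{E}X=\frac{\beta}{100}\,\mathbb{E}X.$$

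On the other hand, Jensen's inequality and (8) with exponent $1$ give

$$\mathbb{E}[e^{-X}\mid u\in S']\ge\frac1{\mathbb{E}[e^X\mid u\in S']}\ge\frac1{12e^2}>\frac1{100}.$$

Using $1-e^{-x}\ge xe^{-x}$, $\beta\le1$ and (10), we obtain

$$\mathbb{E}[1-e^{-\beta X}]\ge\beta\,\mathbb{E}[Xe^{-X}]\ge\frac{\beta}{100}\,\mathbb{E}X.\qquad\square$$

**Lemma 6.** *The procedure aborts with probability at most $1/4$.*

*Proof.* At any moment, let $U$ be the set of vertices not yet placed in a part, and define

$$\Phi_j=e^{\beta w_j(U)}\sum_{b=1}^ke^{\theta w_j(V_b)},\qquad\Phi=\sum_{j=1}^d\Phi_j.$$

Initially $\Phi=dke^M$. We keep $\Phi$ constant once the procedure stops.

Condition on the samples and assignments so far, and suppose that the procedure takes another step. The next sample $S'$ is independent of this history, and the next piece is $S'\cap U$. Put $X=w_j(S'\cap U)$. Each part receives the piece with probability at most $2/k$. So, given also $S'$, the expected new value of $\Phi_j$ is at most

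$$\Phi_j\,e^{-\beta X}\Big(1+\frac2k(e^{\theta X}-1)\Big)\le\Phi_j\Big(e^{-\beta X}+\frac2k(e^{\theta X}-1)\Big).$$

By Lemma 5, the expectation of the right side over $S'$ is at most $\Phi_j$. Thus $\Phi$ is a nonnegative supermartingale.

If the procedure aborts, more than $k/2$ parts are not open. Each of them contributes more than $e^{\theta T}=8de^M$ to $\Phi$, so $\Phi>4dke^M$. A nonnegative supermartingale exceeds four times its initial value with probability at most $1/4$. □

*Proof of Theorem 1 for $d\ge d_0$.* By Lemmas 3 and 6, with probability at least $1/2$ the procedure does not abort and the cut capacity is at most $32D\cdot\mathrm{SDP}\le32D\cdot\mathrm{OPT}^+$. Both conditions can be checked, so we repeat the two stages until they hold. By Theorem 3 and the choice of $\lambda$,

$$D=O\big(\epsilon^{-7/2}\sqrt{\log n\log k}\big).$$

By (9), the output meets the balance bounds in both rows of the table. □

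### 5.2 Lower Bounds

The first construction indexes the weights by subsets, as do the Vector Scheduling lower bounds of [8,14].

*Proof of Theorem 2.* For part 1, take $q^2$ types of vertices, with $k/q$ vertices of each type and no edges. For every set $J$ of $q$ types, let $w_J$ be the indicator of the vertices whose type lies in $J$. There are $\binom{q^2}{q}\le(eq)^q$ such functions. Since $q\le L$ and $\ln\ln\ln d\ge1$,

$$q\ln(eq)\le L(1+\ln\ln d-\ln\ln\ln d)\le\ln d.$$

So there are at most $d$ functions, and we repeat some to have exactly $d$.

Each $w_J$ is the indicator of exactly $k$ vertices. Placing these in distinct parts balances $w_J$ perfectly. But there are $qk$ vertices in total, so any partition into at most $k$ parts puts some $q$ vertices together. Their types lie in a common set $J$, and their part has $w_J$-weight at least $q=q\,w_J(V)/k$.

For part 2, take $d$ disjoint cliques on $k$ vertices each, with unit capacities. Let $w_j$ be the indicator of the $j$-th clique. Then $\mathrm{OPT}_j=\binom k2$ for every $j$. In a $(k,k/2)$-balanced partition, each vertex is separated from at least $k/2$ vertices of its own clique. The cut capacity is therefore at least $dk^2/4\ge\frac d2\,\mathrm{OPT}$. □
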